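# Exact Lipschitz modulus in nonsmooth convex semi-infinite optimization under the Slater condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the Lipschitz modulus of the optimal set mapping of a canonically perturbed convex semi-infinite program. The index set is compact metric, and the data are finite convex functions depending continuously on the index. The only further assumption is the Slater condition; in particular, no differentiability is required. The modulus, finite or not, is an upper limit of the moduli of equality-constrained quadratic programs built from generalized Hessians of the Lagrangian. This improves a theorem of Cánovas, Hantoute, López and Parra, which assumes the extended Nürnberger condition (ENC) and gives an upper bound, proved exact for finitely many constraints. Under ENC our formula reduces to the largest inverse norm of a limiting Jacobian of the constraints. We also prove that, under ENC, their d.c. bound is exact for every compact metric index set, provided that its tolerance parameter is small and held fixed.

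**Mathematics Subject Classification.** 90C34, 90C31, 90C25, 49J52, 49J53.

**Keywords and phrases.** Convex semi-infinite programming, Lipschitz modulus, generalized Hessian, proximal mapping.

## 1. Introduction

The purpose of this paper is to compute the Lipschitz modulus of the optimal set mapping of a convex semi-infinite program with possibly nondifferentiable data, assuming only the Slater condition. Our point of departure is the main theorem of Cánovas, Hantoute, López and Parra ([6], Thm. 4.1). Under a much stronger hypothesis, that theorem bounds the modulus from above, with equality when the constraints are finite in number.

We work with the model of [6],

$$P(c,b):\qquad \operatorname{Inf}\ f(x)+\langle c,x\rangle\quad\text{s.t.}\quad g_t(x)\le b_t,\ \ t\in T. \tag{1.1}$$

Here $T$ is a compact metric space, $f,g_t:\mathbb R^n\to\mathbb R$ are convex, and $(t,x)\mapsto g_t(x)$ is continuous. The variable $x$ is measured in an arbitrary norm $\|\cdot\|$. The parameter $(c,b)\in\mathbb R^n\times C(T,\mathbb R)$ is measured by

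$$\|(c,b)\|:=\max\{\|c\|_\circ,\|b\|_\infty\},$$

where $\|\cdot\|_\circ$ is a second arbitrary norm. In [6] it equals $\|\cdot\|$, and in [2] it is the dual norm.

Let $\mathcal F^*(c,b)$ be the optimal set of $P(c,b)$, and fix $(\bar c,\bar b)$ and $\bar x\in\mathcal F^*(\bar c,\bar b)$. The *Lipschitz modulus* $\operatorname{lip}\mathcal F^*(\bar c,\bar b)\in[0,+\infty]$ is the infimum of those $\kappa\ge 0$ for which $\mathcal F^*$ is single-valued and $\kappa$-Lipschitz on a neighborhood of $(\bar c,\bar b)$. When it is finite, $\mathcal F^*$ is called *strongly Lipschitz stable*. By Lemma 2.1 below, this number is also the modulus of the Aubin property at $((\bar c,\bar b),\bar x)$.

The *Slater constraint qualification* (SCQ) asks for a point $x^0$ with $g_t(x^0)<\bar b_t$ for all $t$. If it fails, arbitrarily small perturbations of $\bar b$ make the problem infeasible, and the modulus is infinite.

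A feasible point $x$ of $P(c,b)$ is optimal if the Karush-Kuhn-Tucker (KKT) inclusion

$$-c\in\partial f(x)+\sum_{t\in D}\lambda_t\,\partial g_t(x) \tag{1.2}$$

holds for some finite set $D$ of indices active at $x$ and some $\lambda\ge0$. Under SCQ the converse is true, with $|D|\le n$. The *extended Nürnberger condition* (ENC) requires SCQ and, in addition, that no set of fewer than $n$ active indices satisfy (1.2) at $(\bar c,\bar x)$. ENC implies strong Lipschitz stability [7]. It is restrictive, however, since it forces a sharp minimizer with at least $n$ active constraints.

Under ENC, the main theorem of [6] states that

$$\operatorname{lip}\mathcal F^*(\bar c,\bar b)\le\limsup_{\substack{(z,b,\delta)\to(\bar x,\bar b,0)\\ f_b(z)>0}}\ \inf_{D\in\mathcal S(z,b,\delta)}\Big(d_*\big(0,\widehat\partial f_b^D(z)\big)\Big)^{-1}, \tag{1.3}$$

with equality for finite $T$. The functions $f_b^D$ are differences of convex functions (d.c. functions), and the notation is recalled in Section 2.

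Exact values are known in some other cases. For finite $T$ and under ENC, [5] reduces the modulus to those of subproblems with $n$ constraints. For linear problems satisfying ENC, [3] gives a lower bound by inverse norms of basis matrices, which is exact for finite $T$ and under an extra hypothesis that always holds for $n\le3$. Recently, Cánovas, Fukushima and Parra [2] dispensed with ENC for a convex quadratic objective and finitely many linear constraints.

Our main result, Theorem 4.1, removes both ENC and the finiteness of $T$ without adding any smoothness. To almost every solution $\omega=(D,\lambda,x,c)$ of (1.2) with $\lambda>0$ we attach the quadratic program

$$\operatorname{Inf}\ \tfrac12\langle H_\omega w,w\rangle+\langle\gamma,w\rangle\quad\text{s.t.}\quad w\in V_\omega,\quad g_t'(x;w)=\beta_t,\ \ t\in D.$$

The subspace $V_\omega$ and the operator $H_\omega$ form the generalized Hessian of the Lagrangian, and the constraints are linear on $V_\omega$. Let $\rho(\omega)$ be the norm of the solution mapping $(\gamma,\beta)\mapsto w$. We prove that, under SCQ,

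$$\operatorname{lip}\mathcal F^*(\bar c,\bar b)=\limsup\rho(\omega),$$

where $(x,c)\to(\bar x,\bar c)$ and $D$ consists of at most $n$ asymptotically active indices. No perturbed right-hand side appears in this formula. It yields a second-order characterization of strong Lipschitz stability for (1.1), which was asked for in [6], Section 5.2.

Under ENC we prove two further results. The modulus is the largest inverse norm of a limiting Jacobian of the constraints (Thm. 5.1). Moreover, (1.3) becomes an equality for every $T$ when $\delta$ is small and held fixed (Thm. 5.2).

The second-order objects that we use are due to Rockafellar [18,19] and rest on Minty's parametrization [15]. The idea of reading stability moduli from derivatives that exist almost everywhere on a graph is developed by Gfrerer and Outrata [8]; see also [10] for tilt stability and [9] for primal-dual KKT mappings. In our setting the constraints move and multipliers need not be unique, so only the primal solution can be expected to be Lipschitz. For finite-dimensional parameters, primal Lipschitz stability has been characterized for smooth programs by Klatte and Kummer [11,12]. It is also characterized in [1,13], through generalized derivatives of the solution mapping or of the subdifferential of the extended-valued objective.

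Section 2 fixes the notation and lists the known results that we need. Section 3 differentiates the KKT system. Section 4 proves the matching lower and upper bounds and draws some consequences. Section 5 deals with ENC, and Section 6 comments on the scope of the results.

## 2. Notation and basic concepts

We write $\|\cdot\|_2$ for the Euclidean norm and $d_*$ for the distance in the dual norm of $\|\cdot\|$. For a finite set $D\subset T$, possibly empty, we put $g_D:=(g_t)_{t\in D}$ and $b_D:=(b_t)_{t\in D}$. The space $\mathbb R^n\times\mathbb R^D$ is normed like the parameter space. For $\delta\ge0$ we consider the compact set

$$T^\delta:=\{t\in T: g_t(\bar x)\ge\bar b_t-\delta\},$$

so that $T^0$ is the set of active indices. For nonnegative quantities we agree that $\sup\emptyset=0$, $\inf\emptyset=+\infty$, $0^{-1}=+\infty$ and $(+\infty)^{-1}=0$. "Null" and "almost every" refer to Lebesgue measure.

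The following facts are classical.

- **(F1)** ([17], Thms. 10.6 and 24.5.) There is $\ell\ge1$ such that every $g_t$ is $\ell$-Lipschitz on $\{x:\|x-\bar x\|\le1\}$. If $t^k\to t$, $x^k\to x$ and $u^k\in\partial g_{t^k}(x^k)$, then $\{u^k\}$ is bounded and its cluster points lie in $\partial g_t(x)$. The latter property also holds for $\partial f$.
- **(F2)** A locally Lipschitz mapping on an open subset of $\mathbb R^m$ is differentiable almost everywhere. If it takes values in $\mathbb R^m$, it maps null sets to null sets.
- **(F3)** (Mignot [14]; see also [20], Chap. 12.) A single-valued monotone mapping from an open subset of $\mathbb R^m$ into $\mathbb R^m$ is locally bounded and Fréchet differentiable almost everywhere.

The next lemma is well known (cf. [11], Cor. 4.7, and [7], Lem. 5).

**Lemma 2.1.** *If $x\in\mathcal F^*(c,b)$ and $d(x,\mathcal F^*(c',b))\to0$ as $c'\to c$, then $\mathcal F^*(c,b)=\{x\}$.*

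*Proof.* Let $x'\in\mathcal F^*(c,b)$, $\tau>0$ and $y\in\mathcal F^*(c+\tau(x-x'),b)$. Adding the two optimality inequalities gives $\langle x-x',y-x'\rangle\le0$. Hence $\|x-y\|_2\ge\|x-x'\|_2$, and letting $\tau\searrow0$ gives $x'=x$. □

Whenever SCQ holds, we fix $x^0$ and $\delta^*>0$ such that $g_t(x^0)\le\bar b_t-2\delta^*$ for all $t\in T$.

**Lemma 2.2.** *Assume SCQ. Let $(x^k,c^k)\to(\bar x,\bar c)$ and*

$$c^k+u_0^k+\sum_{i=1}^j\lambda_i^ku_i^k=0,$$

*where $u_0^k\in\partial f(x^k)$, $t_i^k\in T^{\delta^*}$, $u_i^k\in\partial g_{t_i^k}(x^k)$ and $\lambda_i^k\ge0$. Then, along a subsequence, all these quantities converge, and their limits satisfy the same relations at $(\bar x,\bar c)$.*

*Proof.* By compactness and (F1), we may assume that $t_i^k\to t_i\in T^{\delta^*}$, $u_0^k\to u_0\in\partial f(\bar x)$ and $u_i^k\to u_i\in\partial g_{t_i}(\bar x)$. For $i\ge1$,

$$\langle u_i,x^0-\bar x\rangle\le g_{t_i}(x^0)-g_{t_i}(\bar x)\le-\delta^*.$$

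Taking the inner product of the equation with $x^0-\bar x$ therefore shows that the multipliers are bounded. □

Let $\varphi:\mathbb R^n\to\mathbb R$ be convex. Its proximal mapping is characterized by

$$x=\operatorname{prox}_\varphi(z)\iff z-x\in\partial\varphi(x).$$

This mapping is nonexpansive for $\|\cdot\|_2$ and is the gradient of a convex function [16]. Its derivative, where it exists, is thus symmetric with eigenvalues in $[0,1]$.

**Definition 2.1.** Let $v\in\partial\varphi(x)$, and suppose that $\operatorname{prox}_\varphi$ is differentiable at $x+v$ with derivative $R$. The *generalized Hessian of $\varphi$ at $x$ for $v$* is the pair $(V,H)$ given by

$$V:=\operatorname{range}R,\qquad H:=(R|_V)^{-1}-I_V.$$

Thus $H:V\to V$ is self-adjoint and positive semidefinite.

If $\varphi$ is $C^1$ and $\nabla\varphi$ is differentiable at $x$, then $V=\mathbb R^n$ and $H=\nabla^2\varphi(x)$. In general, the definition says that the second-order epi-derivative of $\varphi$ at $x$ for $v$ equals $\langle Hw,w\rangle$ on $V$ and $+\infty$ elsewhere [18,19]. This interpretation is not needed in the proofs.

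The remaining notation is that of (1.3), and is used again only in Section 5. Let $\mathcal T^\delta$ be the family of sets $D\subset T^\delta$ with $|D|=n$ that satisfy (1.2) at $(\bar c,\bar x)$ for some $\lambda\ge 0$. Put

$$\begin{aligned}
f_b(z)&:=\inf\{\|b-b'\|_\infty: z\in\mathcal F^*(\bar c,b')\},\\
f_b^D(z)&:=\max\Big\{\max_{t\in T}\,(g_t(z)-b_t),\ \max_{s\in D}\,(b_s-g_s(z))\Big\},\\
\mathcal S(z,b,\delta)&:=\{D\in\mathcal T^\delta: f_b^D(z)=f_b(z)\}.
\end{aligned}$$

The symbol $\widehat\partial$ denotes the regular (Fréchet) subdifferential. The strong slope is

$$|\nabla\varphi|(z):=\limsup_{y\to z,\ y\neq z}\frac{(\varphi(z)-\varphi(y))^+}{\|z-y\|}.$$

Lemma 4.1 of [6] expresses $\widehat\partial f_b^D(z)$ through the sets $\partial g_t(z)$.

**Theorem 2.1.** *Assume ENC, and let $\|\cdot\|_\circ=\|\cdot\|$.*

(i) ([4], Thm. 5.1; [6], Thm. 2.2.) *One has*

$$\operatorname{lip}\mathcal F^*(\bar c,\bar b)=\limsup_{\substack{(z,b)\to(\bar x,\bar b)\\ f_b(z)>0}}\big(d_*(0,\widehat\partial f_b(z))\big)^{-1}=\limsup_{\substack{(z,b)\to(\bar x,\bar b)\\ f_b(z)>0}}\big(|\nabla f_b|(z)\big)^{-1}.$$

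(ii) ([6], Thm. 3.1.) *There is $\delta_0>0$ such that, for each $\delta\in\,]0,\delta_0]$, the equality $f_b(z)=\min_{D\in\mathcal T^\delta}f_b^D(z)$ holds for all $(z,b)$ in some neighborhood of $(\bar x,\bar b)$, the minimum being attained.*

## 3. Differentiation of the KKT system

A *KKT quadruple* is a solution $\omega=(D,\lambda,x,c)$ of (1.2) with $D\subset T$ finite and $\lambda\in\,]0,+\infty[^D$. No feasibility or activity requirement is imposed. Define

$$L_\lambda:=f+\sum_{t\in D}\lambda_tg_t,\qquad X_D(z,\lambda):=\operatorname{prox}_{L_\lambda}(z).$$

For fixed $D$, the relations $x=X_D(z,\lambda)$ and $c=x-z$ give a bijection between the pairs $(z,\lambda)\in\mathbb R^n\times\,]0,+\infty[^D$ and the KKT quadruples. We call $(z,\lambda)=(x-c,\lambda)$ the *coordinates* of $\omega$, and we set

$$\Psi_D(z,\lambda):=\big(X_D(z,\lambda),\ X_D(z,\lambda)-z,\ g_D(X_D(z,\lambda))\big)=(x,c,g_D(x)).$$

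The quadruple $\omega$ is *regular* if $L_\lambda$ has a generalized Hessian $(V_\omega,H_\omega)$ at $x$ for $-c$. In that case we put $A_\omega w:=(g_t'(x;w))_{t\in D}$ for $w\in V_\omega$. For $(\gamma,\beta)\in\mathbb R^n\times\mathbb R^D$ we consider the problem

$$Q_\omega(\gamma,\beta):\qquad\operatorname{Inf}\ \tfrac12\langle H_\omega w,w\rangle+\langle\gamma,w\rangle\quad\text{s.t.}\quad w\in V_\omega,\ \ A_\omega w=\beta.$$

**Lemma 3.1.** *Let $D\subset T$ be finite.*

(i) *$X_D$ is locally Lipschitz. In particular, the coordinates of the non-regular quadruples form a null set.*

(ii) *If $\omega=(D,\lambda,x,c)$ is regular, then $g_t'(x;w)=\langle u,w\rangle$ for all $t\in D$, $u\in\partial g_t(x)$ and $w\in V_\omega$. Hence $A_\omega$ is linear.*

(iii) *If $\omega$ is regular, then $\Psi_D$ is differentiable at the coordinates of $\omega$, and the range of its derivative there is*

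$$\{(w,\gamma,\beta): w\text{ solves }Q_\omega(\gamma,\beta)\}.$$

*Proof.* (i) Let $x=X_D(z,\lambda)$, and write $z-x=u+\sum_{t\in D}\lambda_tu_t$ with $u\in\partial f(x)$ and $u_t\in\partial g_t(x)$. For every positive $\lambda'$ we have

$$x=\operatorname{prox}_{L_{\lambda'}}\Big(z+\sum_{t\in D}(\lambda_t'-\lambda_t)u_t\Big). \tag{3.1}$$

By nonexpansiveness,

$$\|X_D(z',\lambda')-X_D(z,\lambda)\|_2\le\|z'-z\|_2+\sum_{t\in D}|\lambda_t'-\lambda_t|\,\|u_t\|_2.$$

So $X_D$ is continuous. The vectors $u_t$ are then locally bounded as $(z,\lambda)$ varies, and the same estimate gives the local Lipschitz property. The second assertion follows from (F2).

(ii) Keep this notation, with $z=x-c$, and let $R$ be the derivative of $\operatorname{prox}_{L_\lambda}$ at $z$. For $\tilde u\in\partial g_t(x)$ and $\tau\in[0,1]$, the convexity of $\partial g_t(x)$ gives

$$\operatorname{prox}_{L_\lambda}\big(z+\tau\lambda_t(\tilde u-u_t)\big)=x.$$

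Hence

$$\partial g_t(x)-u_t\subset\ker R=V_\omega^\perp, \tag{3.2}$$

which proves (ii).

(iii) Let $A$ be the matrix with rows $u_t$, $t\in D$. Put $x':=X_D(z+\zeta,\lambda+\mu)$, and choose subgradients $u_t'\in\partial g_t(x')$ for this point as in (i). Exchanging the roles of the two points in (3.1) gives

$$x'=\operatorname{prox}_{L_\lambda}\Big(z+\zeta-\sum_{t\in D}\mu_tu_t'\Big).$$

As $(\zeta,\mu)\to0$, the vectors $u_t'$ stay bounded and $Ru_t'\to Ru_t$, by (F1) and (3.2). With $h:=\zeta-A^\top\mu$, it follows that

$$x'=x+Rh+o(\|(\zeta,\mu)\|).$$

Each $g_t$ is locally Lipschitz and satisfies $g_t(x+w)=g_t(x)+g_t'(x;w)+o(\|w\|)$. Since $Rh\in V_\omega$, part (ii) yields

$$g_D(x')=g_D(x)+ARh+o(\|(\zeta,\mu)\|).$$

Thus $\Psi_D$ is differentiable, and the range of its derivative is

$$\{(Rh,\ Rh-h-A^\top\mu,\ ARh): h\in\mathbb R^n,\ \mu\in\mathbb R^D\}.$$

For $w\in V_\omega$, the equation $Rh=w$ means that $h-w-H_\omega w\in V_\omega^\perp$. Therefore $(w,\gamma,\beta)$ belongs to the range if and only if

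$$w\in V_\omega,\qquad Aw=\beta,\qquad H_\omega w+\gamma+A^\top\mu\in V_\omega^\perp\ \text{ for some }\mu.$$

These are the necessary and sufficient optimality conditions for the convex problem $Q_\omega(\gamma,\beta)$. □

For a regular quadruple $\omega$ we define

$$\rho(\omega):=\sup\{\|w\|: w\text{ solves }Q_\omega(\gamma,\beta),\ \|(\gamma,\beta)\|\le1\}\in[0,+\infty].$$

By homogeneity, $\rho(\omega)\le\kappa<+\infty$ means that $\|w\|\le\kappa\|(\gamma,\beta)\|$ whenever $w$ solves $Q_\omega(\gamma,\beta)$.

We call $\omega$ *nondegenerate* if it is regular and $A_\omega:V_\omega\to\mathbb R^D$ is onto. Then $|D|\le\dim V_\omega\le n$, and $\rho(\omega)$ is obtained by linear algebra. If $V_\omega=\{0\}$, then $\rho(\omega)=0$. Otherwise, let the columns of $Z$ form a basis of $V_\omega$, and put

$$K_\omega:=\begin{pmatrix}Z^\top H_\omega Z&(A_\omega Z)^\top\\ A_\omega Z&0\end{pmatrix}.$$

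If $K_\omega$ is singular, then $Q_\omega(0,0)$ has a nonzero solution and $\rho(\omega)=+\infty$. If not,

$$\rho(\omega)=\max_{\|(\gamma,\beta)\|\le1}\left\|\begin{pmatrix}Z&0\end{pmatrix}K_\omega^{-1}\begin{pmatrix}-Z^\top\gamma\\ \beta\end{pmatrix}\right\|. \tag{3.3}$$

We next show that nondegenerate quadruples govern the solutions of regularized finite subproblems. Fix a finite set $E\subset T$ and $\varepsilon>0$. Let $W_E\subset\mathbb R^n\times\mathbb R^E$ be an open convex set such that, for each $p=(y,b)\in W_E$, the problem

$$\operatorname{Inf}\ f(x)+\langle y,x\rangle+\tfrac\varepsilon2\|x-\bar x\|_2^2\quad\text{s.t.}\quad g_E(x)\le b \tag{3.4}$$

has a Slater point. Let $x(p)$ be its unique solution, and choose any KKT multiplier vector $\lambda(p)\in\mathbb R^E_+$. Put

$$D(p):=\{t\in E:\lambda_t(p)>0\},\qquad c(p):=y+\varepsilon(x(p)-\bar x).$$

Then $\omega(p):=(D(p),\lambda_{D(p)}(p),x(p),c(p))$ is a KKT quadruple.

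**Lemma 3.2.** *For each $D\subset E$, let $N_D\subset\mathbb R^n\times\,]0,+\infty[^D$ be a null set.*

(i) *The mapping $x(\cdot)$ is continuous on $W_E$ and absolutely continuous on each closed segment in $W_E$.*

(ii) *For almost every $p\in W_E$, the quadruple $\omega(p)$ is nondegenerate, its coordinates lie outside $N_{D(p)}$, and $x(\cdot)$ is differentiable at $p$. Moreover, for almost every $p$ and every $q=(\gamma,\beta)\in\mathbb R^n\times\mathbb R^E$, the vector $w:=\nabla x(p)q$ solves $Q_{\omega(p)}(\gamma+\varepsilon w,\beta_{D(p)})$.*

*Proof.* (i) Put $\Phi(p):=(x(p),\lambda(p))$. Take $p=(y,b)$ and $p'=(y',b')$, with $\Phi(p)=(x,\lambda)$ and $\Phi(p')=(x',\lambda')$. The points $x$ and $x'$ minimize the corresponding Lagrangians of (3.4), which are $\varepsilon$-strongly convex. Adding the two growth inequalities gives

$$\varepsilon\|x-x'\|_2^2\le\langle x-x',y'-y\rangle+\langle\lambda-\lambda',g_E(x')-g_E(x)\rangle.$$

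By feasibility and complementarity, the last term is at most $\langle\lambda-\lambda',b'-b\rangle$. Hence

$$\varepsilon\|x(p)-x(p')\|_2^2\le\langle\Phi(p)-\Phi(p'),p'-p\rangle. \tag{3.5}$$

So $-\Phi$ is monotone. By (F3) it is locally bounded, and (3.5) then shows that $x(\cdot)$ is continuous.

Along a segment $p_\tau=p+\tau q$, $\tau\in[0,1]$, the function $\vartheta(\tau):=-\langle\Phi(p_\tau),q\rangle$ is nondecreasing. For nonoverlapping intervals $[\tau_i,\tau_i']\subset[0,1]$, inequality (3.5) and the Cauchy-Schwarz inequality give

$$\sum_i\|x(p_{\tau_i'})-x(p_{\tau_i})\|_2\le\Big(\frac{\vartheta(1)-\vartheta(0)}{\varepsilon}\sum_i(\tau_i'-\tau_i)\Big)^{1/2}.$$

This proves absolute continuity.

(ii) By Lemma 3.1(i), we may enlarge each $N_D$ so that it contains the coordinates of all non-regular quadruples. The mapping

$$\Gamma_D(z,\lambda):=\big(X_D(z,\lambda)-z-\varepsilon(X_D(z,\lambda)-\bar x),\ g_D(X_D(z,\lambda))\big)$$

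is locally Lipschitz between spaces of the same dimension, so $\Gamma_D(N_D)$ is null. If $D(p)=D$, then $\Gamma_D$ sends the coordinates of $\omega(p)$ to $(y,b_D)$. Consequently, for $p$ outside the null set

$$\bigcup_{D\subset E}\big(\Gamma_D(N_D)\times\mathbb R^{E\setminus D}\big),$$

the quadruple $\omega(p)$ is regular and its coordinates lie outside $N_{D(p)}$. By (F3), after discarding another null set we may assume that $\Phi$ is differentiable at $p$.

Fix such a point $p$. Put $D:=D(p)$ and $p_\tau:=p+\tau q$. For $t\in D$ and small $|\tau|$ we have $\lambda_t(p_\tau)>0$, and hence $g_t(x(p_\tau))=b_t+\tau\beta_t$. For $t\notin D$, the nonnegative function $\lambda_t(\cdot)$ vanishes at $p$ and is differentiable there, so $\lambda_t(p_\tau)=o(\tau)$.

Since subgradients are locally bounded, the KKT conditions of (3.4) provide vectors $e_\tau=o(\tau)$, with $e_0=0$, such that

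$$\big(D,\ \lambda_D(p_\tau),\ x(p_\tau),\ c(p_\tau)+e_\tau\big)$$

is a KKT quadruple. Its coordinates are differentiable in $\tau$ at $0$, and $\Psi_D$ maps them to

$$\big(x(p_\tau),\ c(p_\tau)+e_\tau,\ b_D+\tau\beta_D\big).$$

By the chain rule, $(w,\gamma+\varepsilon w,\beta_D)$ lies in the range of the derivative of $\Psi_D$. Lemma 3.1(iii) shows that $w$ solves $Q_{\omega(p)}(\gamma+\varepsilon w,\beta_D)$. Finally, $\beta_D$ is arbitrary, so $A_{\omega(p)}$ is onto. □

## 4. Lipschitz modulus of $\mathcal F^*$ under the Slater condition

A KKT quadruple $(D,\lambda,x,c)$ is called *$\delta$-close* if

$$D\subset T^\delta,\qquad\|x-\bar x\|<\delta,\qquad\|c-\bar c\|_\circ<\delta.$$

We denote by $\Omega_\delta$ the set of all $\delta$-close nondegenerate quadruples.

### 4.1. Lower bound on the Lipschitz modulus

The following lemma realizes two quadruples as solutions of two perturbed problems, with no loss in the distance between the parameters. A construction with the same purpose is used for finite linear systems in [2], Proposition 4.

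**Lemma 4.1.** *Let $\operatorname{lip}\mathcal F^*(\bar c,\bar b)<\kappa<+\infty$. There is $\delta>0$ such that any two $\delta$-close KKT quadruples $(D,\lambda,x,c)$ and $(D,\lambda',x',c')$ with the same index set satisfy*

$$\|x-x'\|\le\kappa\,\big\|\big(c-c',\,g_D(x)-g_D(x')\big)\big\|. \tag{4.1}$$

*Proof.* Choose $\delta\in\,]0,1]$ such that $\mathcal F^*$ is single-valued and $\kappa$-Lipschitz on the closed ball of radius $(1+\ell)\delta$ about $(\bar c,\bar b)$. Put

$$\sigma:=\|g_D(x)-g_D(x')\|_\infty,\qquad s_t:=(\bar b_t-g_t(\bar x)-\delta)^+,$$

and define $b,b'\in C(T,\mathbb R)$ by

$$b_t:=\max\{g_t(x),\,g_t(x')-\sigma\}+s_t,\qquad b_t':=\max\{g_t(x'),\,g_t(x)-\sigma\}+s_t.$$

Both maxima lie between $g_t(x)$ and $g_t(x')$, and so they are within $\ell\delta$ of $g_t(\bar x)$. Also $|g_t(\bar x)+s_t-\bar b_t|\le\delta$. Hence $(c,b)$ and $(c',b')$ belong to the ball. The two maxima differ by at most $\sigma$, so $\|b-b'\|_\infty\le\sigma$.

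We have $g_t(x)\le b_t$ and $g_t(x')\le b_t'$ for all $t$. Equality holds for $t\in D$, because $s_t=0$ on $T^\delta$. By (1.2), $x\in\mathcal F^*(c,b)$ and $x'\in\mathcal F^*(c',b')$, and (4.1) follows. □

**Proposition 4.1.** *One has*

$$\operatorname{lip}\mathcal F^*(\bar c,\bar b)\ge\lim_{\delta\searrow0}\ \sup\{\rho(\omega):\omega\text{ is regular and }\delta\text{-close}\}.$$

*Proof.* We may assume that the modulus is finite. Take $\kappa$ and $\delta$ as in Lemma 4.1, and let $\omega$ be regular and $\delta$-close, with coordinates $(z,\lambda)$. For any $(\zeta,\mu)$ and small $\tau>0$, the quadruple with coordinates $(z+\tau\zeta,\lambda+\tau\mu)$ is also $\delta$-close.

Apply (4.1) to these two quadruples, divide by $\tau$, and let $\tau\searrow0$. We obtain $\|w\|\le\kappa\|(\gamma,\beta)\|$ for every $(w,\gamma,\beta)$ in the range of $\nabla\Psi_D(z,\lambda)$. By Lemma 3.1(iii), $\rho(\omega)\le\kappa$. □

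### 4.2. Upper bound and exact formula

**Theorem 4.1.** *Let $\bar x\in\mathcal F^*(\bar c,\bar b)$, and assume SCQ. Then, in $[0,+\infty]$,*

$$\operatorname{lip}\mathcal F^*(\bar c,\bar b)=\lim_{\delta\searrow0}\ \sup_{\omega\in\Omega_\delta}\rho(\omega). \tag{4.2}$$

*The right-hand side is unchanged by either of the following modifications:*

(a) *enlarging $\Omega_\delta$ to all $\delta$-close regular quadruples;*

(b) *choosing a null set $N_D$ for each finite $D\subset T$, and removing the quadruples with index set $D$ and coordinates in $N_D$.*

*Proof.* Let $\Omega_\delta'$ be the set obtained from $\Omega_\delta$ by (b). Suppose that $0<\kappa<+\infty$, $\delta\in\,]0,1]$, and $\rho\le\kappa$ on $\Omega_\delta'$. In view of Proposition 4.1, all the assertions follow once we show that $\operatorname{lip}\mathcal F^*(\bar c,\bar b)\le\kappa$.

Choose $\nu>0$ with $\|\cdot\|_\circ\le\nu\|\cdot\|$, and put

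$$\eta:=\frac{\delta}{2\ell},\qquad r:=\min\Big\{\frac\delta2,\ \frac{\eta}{2\kappa},\ \delta^*\Big\},\qquad\varepsilon_0:=\frac1\nu\min\Big\{1,\frac1{2\kappa}\Big\}.$$

By SCQ, some finite set $D_0\subset T^0$ satisfies (1.2) at $(\bar c,\bar x)$.

*Step 1. A bound on the derivative for the regularized subproblems.*

Let $E\subset T$ be a finite set containing $D_0$, and let $0<\varepsilon\le\varepsilon_0$. Let $W_E$ be the open ball of radius $r$ about $\bar p:=(\bar c,\bar b_E)$. The point $x^0$ is a Slater point of (3.4) for every $p\in W_E$, so Lemma 3.2 applies. Since $D_0\subset E$, we have $x(\bar p)=\bar x$. Thus

$$O:=\{p\in W_E:\|x(p)-\bar x\|<\eta\}$$

is an open set containing $\bar p$.

Let $p=(y,b)\in O$. Then $\|c(p)-\bar c\|_\circ<r+\varepsilon\nu\eta\le\delta$. For $t\in D(p)$ we have

$$g_t(\bar x)\ge g_t(x(p))-\ell\eta=b_t-\delta/2\ge\bar b_t-\delta.$$

Hence $\omega(p)$ is $\delta$-close. By Lemma 3.2(ii), for almost every $p\in O$ we have $\omega(p)\in\Omega_\delta'$, and for all $q=(\gamma,\beta)$ the vector $w=\nabla x(p)q$ satisfies

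$$\|w\|\le\kappa\,\|(\gamma+\varepsilon w,\beta_{D(p)})\|\le\kappa\|q\|+\kappa\varepsilon\nu\|w\|.$$

Therefore

$$\|\nabla x(p)\|\le\kappa_\varepsilon:=\frac{\kappa}{1-\kappa\varepsilon\nu}\le2\kappa\qquad\text{for almost every }p\in O. \tag{4.3}$$

*Step 2. The mapping $x(\cdot)$ is $\kappa_\varepsilon$-Lipschitz on $W_E$.*

Let $[p,p']\subset O$. By Fubini's theorem, for almost every small $q$ the bound (4.3) holds at almost every point of the segment $[p+q,p'+q]\subset O$. Absolute continuity on that segment gives

$$\|x(p+q)-x(p'+q)\|\le\kappa_\varepsilon\|p-p'\|.$$

Letting $q\to0$ and using continuity, we get

$$\|x(p)-x(p')\|\le\kappa_\varepsilon\|p-p'\|. \tag{4.4}$$

If $O\ne W_E$, there is $p\in W_E\setminus O$ with $[\bar p,p[\,\subset O$. Then (4.4) and continuity give $\|x(p)-\bar x\|\le2\kappa\|p-\bar p\|<\eta$, a contradiction. So $O=W_E$, and (4.4) holds throughout this ball. Its radius depends neither on $E$ nor on $\varepsilon$.

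*Step 3. Passage to the limit.*

Take an increasing sequence of finite sets $E_k\supset D_0$ whose union is dense in $T$, and a sequence $\varepsilon_k\searrow0$ with $\varepsilon_k\le\varepsilon_0$. Let $W$ be the open ball of radius $r$ about $(\bar c,\bar b)$ in $\mathbb R^n\times C(T,\mathbb R)$. For $(c,b)\in W$, let $x_k(c,b)$ solve (3.4) with $E=E_k$, $\varepsilon=\varepsilon_k$ and $p=(c,b_{E_k})$.

By Step 2, $x_k$ is $\kappa_{\varepsilon_k}$-Lipschitz on $W$, and $x_k(\bar c,\bar b)=\bar x$. Since $W$ is separable, a diagonal argument gives a subsequence that converges pointwise to a $\kappa$-Lipschitz mapping $x_\infty:W\to\mathbb R^n$.

The point $x_\infty(c,b)$ satisfies the constraints indexed by $\bigcup_kE_k$. By continuity in $t$, it satisfies all of them. If $\xi$ is feasible for $P(c,b)$, then

$$f(x_k(c,b))+\langle c,x_k(c,b)\rangle\le f(\xi)+\langle c,\xi\rangle+\tfrac{\varepsilon_k}2\|\xi-\bar x\|_2^2.$$

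In the limit we obtain $x_\infty(c,b)\in\mathcal F^*(c,b)$. As $x_\infty$ is continuous, Lemma 2.1 shows that $\mathcal F^*(c,b)=\{x_\infty(c,b)\}$ on $W$. Hence $\operatorname{lip}\mathcal F^*(\bar c,\bar b)\le\kappa$. □

The finiteness of (4.2) splits into a curvature condition and a condition on the constraint derivatives.

**Corollary 4.1.** *$\mathcal F^*$ is strongly Lipschitz stable at $(\bar c,\bar b)$ if and only if SCQ holds and there are $\alpha,\delta>0$ such that every $\omega\in\Omega_\delta$ satisfies*

(i) *$\langle H_\omega w,w\rangle\ge\alpha\|w\|_2^2$ for all $w\in\ker A_\omega$;*

(ii) *$\|A_\omega w\|_\infty\ge\alpha\|w\|_2$ for all $w\in V_\omega$ with $H_\omega w\perp\ker A_\omega$.*

*Proof.* SCQ is necessary, as noted in Section 1. We may take both norms on $\mathbb R^n$ to be Euclidean. A vector $w\in V_\omega$ solves $Q_\omega(\gamma,\beta)$ if and only if $A_\omega w=\beta$ and $H_\omega w+\gamma\perp\ker A_\omega$.

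Suppose that $\rho(\omega)\le1/\alpha$. An eigenvector $w$ of the compression of $H_\omega$ to $\ker A_\omega$, with eigenvalue $\sigma\ge0$, solves $Q_\omega(-\sigma w,0)$. Hence $\sigma\ge\alpha$, which is (i). A vector $w$ as in (ii) solves $Q_\omega(0,A_\omega w)$, which gives (ii).

Conversely, under (i) the problem $Q_\omega(\gamma,0)$ has a solution $w^0$ with $\|w^0\|_2\le\|\gamma\|_2/\alpha$. If $w$ solves $Q_\omega(\gamma,\beta)$, then (ii) applies to $w-w^0$. Hence $\rho(\omega)\le2/\alpha$. Theorem 4.1 completes the proof. □

The next corollary extends the reduction to subproblems in [5], Theorem 2, from ENC to SCQ. We write $\mathcal F_D^*$ for the optimal set mapping of the problem that keeps only the constraints indexed by $D$.

**Corollary 4.2.** *Assume SCQ and let $T$ be finite. Let $\mathcal K$ be the family of sets $D\subset T^0$ with $|D|\le n$ that satisfy (1.2) at $(\bar c,\bar x)$ for some $\lambda\ge0$. Then*

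$$\operatorname{lip}\mathcal F^*(\bar c,\bar b)=\max_{D\in\mathcal K}\operatorname{lip}\mathcal F_D^*(\bar c,\bar b_D).$$

*Proof.* For small $\delta$ we have $T^\delta=T^0$. By Lemma 2.2 and the finiteness of $T$, for small $\delta$ the index set of every $\omega\in\Omega_\delta$ also belongs to $\mathcal K$. So $\Omega_\delta$ is the union, over $D\in\mathcal K$, of the corresponding sets for the subproblems. Apply Theorem 4.1 to the problem and to each subproblem; its proof also covers an empty index set. □

**Corollary 4.3.** *Assume SCQ, and suppose that $f$ and each $g_t$ have locally Lipschitz gradients. Then*

$$\operatorname{lip}\mathcal F^*(\bar c,\bar b)=\lim_{\delta\searrow0}\ \sup\left\|\begin{pmatrix}I_n&0\end{pmatrix}\begin{pmatrix}\nabla^2f(x)+\sum_{t\in D}\lambda_t\nabla^2g_t(x)&\nabla g_D(x)^\top\\ \nabla g_D(x)&0\end{pmatrix}^{-1}\right\|.$$

*The supremum runs over the $\delta$-close KKT quadruples for which these Hessians exist and $\nabla g_D(x)$ has full row rank. A singular matrix contributes $+\infty$.*

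*Proof.* Let $B_D$ be the null set where one of $\nabla f$ and $\nabla g_t$, $t\in D$, is not differentiable. By (F2), the set $N_D:=\{(x+\nabla L_\lambda(x),\lambda):x\in B_D,\ \lambda>0\}$ is null. Use Theorem 4.1(b) and (3.3) with $Z=I_n$. □

For quadratic $f$ and finitely many linear constraints, these matrices do not depend on $(x,\lambda)$, and they are the ones used in [2]. The following problem is nonsmooth, has infinitely many constraints, and violates ENC.

**Example 4.1.** Let both norms on $\mathbb R^3$ be the maximum norm, and let $0<\theta<1$ and $a>0$. Take $f=0$, $T=[0,1]$, and

$$g_t(x)=\theta|x_1-t|+\tfrac a2x_2^2-x_3,\qquad\bar b_t=t,\qquad\bar c=(0,0,1),\qquad\bar x=0.$$

SCQ holds. Only $t=0$ is active, and $-\bar c\in\partial g_0(0)$. So $\bar x$ is optimal and ENC fails.

Let $\omega\in\Omega_\delta$ with $\delta$ small. Then $\sum_t\lambda_t=c_3$, the function $L_\lambda$ is separable, and $\langle H_\omega w,w\rangle=ac_3w_2^2$. There are two cases.

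- If $x_1\in D$, then $V_\omega=\{w:w_1=0\}$. All the $g_t'(x;\cdot)$ agree on $V_\omega$, so $D=\{x_1\}$. The solution of $Q_\omega(\gamma,\beta)$ has $w_1=0$ and $w_3=ax_2w_2-\beta_{x_1}$.
- If $x_1\notin D$, then $V_\omega=\mathbb R^3$ and the gradients are $(\pm\theta,ax_2,-1)$. Both signs occur, since $|c_1|<\theta c_3$. So $D=\{t,s\}$ with $t<x_1<s$. The solution has $w_1=(\beta_t-\beta_s)/(2\theta)$ and $w_3=ax_2w_2-(\beta_t+\beta_s)/2$.

In both cases $w_2=-(\gamma_2+ax_2\gamma_3)/(ac_3)$. The second case occurs for every $\delta$: take $t=0$, $s$ small, $x=(s/2,0,0)$ and $\lambda=(1/2,1/2)$. Since $x_2\to0$ and $c_3\to1$ as $\delta\searrow0$, formula (4.2) gives

$$\operatorname{lip}\mathcal F^*(\bar c,\bar b)=\max\{1/\theta,\,1/a\}.$$

## 5. The modulus under ENC

Call a pair $(\mathbf t,x)\in T^n\times\mathbb R^n$ *basic* if, for all $u_0\in\partial f(x)$ and $u_i\in\partial g_{t_i}(x)$, the vectors $u_1,\dots,u_n$ form a basis in which $-(\bar c+u_0)$ has positive coordinates. The indices $t_i$ of a basic pair are distinct. By (F1), the basic pairs form an open set.

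Let $\Theta_\delta$ be the set of all $\mathbf t\in(T^\delta)^n$ such that

$$-\bar c\in\partial f(\bar x)+\sum_{i=1}^n\lambda_i\,\partial g_{t_i}(\bar x)\qquad\text{for some }\lambda\ge0.$$

The next lemma is a form of the stability of indices established in [4], Theorems 4.1 and 4.2.

**Lemma 5.1.** *Assume ENC. There is $\delta_1>0$ such that, for $0\le\delta\le\delta_1$, the pair $(\mathbf t,\bar x)$ is basic for every $\mathbf t\in\Theta_\delta$. For these $\delta$, the set $\Theta_\delta$ is nonempty, compact, and open relative to $(T^\delta)^n$, and it consists of the orderings of the members of $\mathcal T^\delta$.*

*Proof.* The KKT conditions give $\Theta_0\neq\emptyset$, and Lemma 2.2 gives compactness for $\delta\le\delta^*$.

Let $\mathbf t\in\Theta_0$. In the convex set $C:=\partial f(\bar x)\times\prod_i\partial g_{t_i}(\bar x)$, consider the points $(u_0,\dots,u_n)$ for which $-(\bar c+u_0)$ is a nonnegative combination of $u_1,\dots,u_n$. They form a nonempty set, which is closed by Lemma 2.2. At each of these points, ENC and Carathéodory's theorem force $u_1,\dots,u_n$ to be a basis and the coefficients to be positive. So the set is also open in $C$, and hence equals $C$. Thus $(\mathbf t,\bar x)$ is basic.

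The compact sets $\Theta_\delta$ decrease to $\Theta_0$. For small $\delta$ they therefore lie in the open set $\mathcal O:=\{\mathbf t:(\mathbf t,\bar x)\text{ is basic}\}$. Then $\Theta_\delta=\mathcal O\cap(T^\delta)^n$, and the assertions follow. □

### 5.1. A first-order formula

Let $\mathcal J$ be the set of all limits

$$A=\lim_{k\to\infty}\big(\nabla g_{t_1^k}(x^k),\dots,\nabla g_{t_n^k}(x^k)\big)^\top, \tag{5.1}$$

where $x^k\to\bar x$, the tuples $\mathbf t^k\in T^n$ converge to some $\mathbf t\in\Theta_0$, and the gradients exist. The indices $t_i^k$ need not be active. We write $\|A^{-1}\|:=\max_{\|\beta\|_\infty\le1}\|A^{-1}\beta\|$.

**Theorem 5.1.** *Assume ENC. Then $\mathcal J$ is a nonempty set of invertible matrices, and*

$$\operatorname{lip}\mathcal F^*(\bar c,\bar b)=\max_{A\in\mathcal J}\|A^{-1}\|. \tag{5.2}$$

*Proof.* Convex functions are differentiable almost everywhere, so $\mathcal J\ne\emptyset$ by (F1). The rows of the matrix (5.1) belong to the sets $\partial g_{t_i}(\bar x)$. Hence this matrix is invertible by Lemma 5.1.

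Let $A$ be as in (5.1), and suppose that $\operatorname{lip}\mathcal F^*(\bar c,\bar b)<\kappa<+\infty$. Take $\delta$ from Lemma 4.1, and put $D_k:=\{t_1^k,\dots,t_n^k\}$. For large $k$ and all $x$ near $x^k$, the pair $(\mathbf t^k,x)$ is basic, and $(D_k,\lambda,x,\bar c)$ is a $\delta$-close KKT quadruple for a suitable $\lambda$. So (4.1) gives

$$\|x-x^k\|\le\kappa\,\|g_{D_k}(x)-g_{D_k}(x^k)\|_\infty.$$

Differentiating at $x^k$ and letting $k\to\infty$, we obtain $\|w\|\le\kappa\|Aw\|_\infty$ for all $w$. Therefore $\|A^{-1}\|\le\operatorname{lip}\mathcal F^*(\bar c,\bar b)$.

In particular the modulus is positive. By Theorem 4.1 there are quadruples $\omega_k=(D_k,\lambda^k,x^k,c^k)\in\Omega_{1/k}$ with $\rho(\omega_k)\to\operatorname{lip}\mathcal F^*(\bar c,\bar b)$. We may assume that $|D_k|=j\le n$ is constant. By Lemma 2.2, along a subsequence the elements of $D_k$ converge to active indices that satisfy (1.2) at $(\bar c,\bar x)$. ENC gives $j=n$, and the limit tuple lies in $\Theta_0$.

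Since $A_{\omega_k}$ is onto, $V_{\omega_k}=\mathbb R^n$. By Lemma 3.1(ii), $g_{D_k}$ is then differentiable at $x^k$, and $A_{\omega_k}=\nabla g_{D_k}(x^k)$ is invertible. Each problem $Q_{\omega_k}(\gamma,\beta)$ has a single feasible point, so $\rho(\omega_k)=\|A_{\omega_k}^{-1}\|$. A subsequence of $\{A_{\omega_k}\}$ converges to some $A\in\mathcal J$, and this matrix satisfies $\|A^{-1}\|=\operatorname{lip}\mathcal F^*(\bar c,\bar b)$. □

**Corollary 5.1.** *Assume ENC, and suppose that $g_t$ is differentiable at $\bar x$ for each active index $t$. Then*

$$\operatorname{lip}\mathcal F^*(\bar c,\bar b)=\max_{D\in\mathcal T^0}\|\nabla g_D(\bar x)^{-1}\|.$$

*Proof.* By (F1), $\mathcal J$ consists of the matrices $\nabla g_D(\bar x)$, $D\in\mathcal T^0$, with their rows in any order. □

For linear problems this is the equality discussed in [3] and in [6], Section 5.3. Without differentiability, the limits in (5.1) are needed, as the next example shows.

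**Example 5.1.** Endow $\mathbb R^2$ with the maximum norm. Let $0<\theta<1/2$, $f=0$, $\bar c=(-1,-1)$ and $\bar x=0$. Consider three nominal constraint systems.

(a) The two constraints $x_1+\theta|x_1-x_2|\le0$ and $x_2+\theta|x_1-x_2|\le0$.

(b) The constraints $x_1+\theta|x_1-x_2-t|\le t$, $t\in[0,1]$, together with the second constraint of (a), which is given an isolated index.

(c) The constraint $x_1+\theta\max\{x_1-x_2,\ x_2-x_1+2x_1^2\}\le0$, together with the second constraint of (a).

In each system $(-1,-1)$ is a Slater point and exactly two constraints are active. Their subdifferentials at $\bar x$ are the same in all three systems:

$$\{(1+\theta s,-\theta s):|s|\le1\}\qquad\text{and}\qquad\{(\theta s',1-\theta s'):|s'|\le1\}.$$

We have $-\bar c=(1,0)+(0,1)$, and no vector in these two sets is parallel to $\bar c$. So $\bar x$ is optimal and ENC holds.

Up to the order of the rows, every matrix in $\mathcal J$ has the form

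$$A(s,s')=\begin{pmatrix}1+\theta s&-\theta s\\ \theta s'&1-\theta s'\end{pmatrix},\qquad s,s'\in\{-1,1\}.$$

A direct computation gives

$$\|A(s,s)^{-1}\|=1+2\theta,\qquad\|A(1,-1)^{-1}\|=1,\qquad\|A(-1,1)^{-1}\|=\frac1{1-2\theta}.$$

In (a), exactly the matrices with $s=s'$ occur, so the modulus is $1+2\theta$. The matrix $A(-1,1)$ occurs in (b) through points with $0<x_1-x_2<t\to0$. It occurs in (c) through points with $0<x_1-x_2<x_1^2$. In both cases the modulus is $(1-2\theta)^{-1}$.

System (b) is system (a) with inactive constraints added. Such constraints can therefore raise the modulus by an arbitrarily large factor, and Corollary 4.2 fails for infinite $T$, even under ENC. Comparing (a) with (c) shows that the values and subdifferentials of the data at $\bar x$ do not determine the modulus, even for two constraints.

### 5.2. Exactness of the d.c. bound

The proof of equality in [6] uses the finiteness of $T$ to make a sequence of index sets constant. We replace that step by an exchange argument, in which some indices pass to their limits while the others are frozen at a finite stage.

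**Lemma 5.2.** *Assume ENC, and let $0<\delta\le\min\{\delta_0,\delta_1\}$. For all $(z,b)$ near $(\bar x,\bar b)$,*

$$|\nabla f_b|(z)\le\sup_{D\in\mathcal S(z,b,\delta)}d_*\big(0,\widehat\partial f_b^D(z)\big)\le d_*\big(0,\widehat\partial f_b(z)\big).$$

*Proof.* Let $(z,b)$ be interior to the neighborhood in Theorem 2.1(ii). For $D\in\mathcal S(z,b,\delta)$ we have $f_b\le f_b^D$ near $z$, with equality at $z$. Hence $\widehat\partial f_b(z)\subset\widehat\partial f_b^D(z)$, as observed in [6], Lemma 4.2. This gives the second inequality.

For the first one, we may assume that the slope is positive. Fix $0<\alpha<|\nabla f_b|(z)$, and put

$$m:=f_b(z),\qquad G:=\max_{t\in T}\,(g_t-b_t).$$

There are points $z^k=z+\tau_kw^k$, with $\tau_k\searrow0$, $\|w^k\|=1$ and $w^k\to w$, such that $f_b(z^k)\le m-\alpha\tau_k$. By Theorem 2.1(ii), there are tuples $\mathbf t^k\in\Theta_\delta$ with

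$$G(z^k)\le m-\alpha\tau_k,\qquad b_{t_i^k}-g_{t_i^k}(z^k)\le m-\alpha\tau_k\quad(i=1,\dots,n). \tag{5.3}$$

Passing to a subsequence, we may assume that $\mathbf t^k\to\mathbf t\in\Theta_\delta$ and that the set

$$I:=\{i: b_{t_i^k}-g_{t_i^k}(z)\ge m\}$$

does not depend on $k$.

Put $s_i:=t_i$ for $i\in I$ and $s_i:=t_i^{k_0}$ for $i\notin I$. Since $\Theta_\delta$ is open relative to $(T^\delta)^n$, we can choose $k_0$ so large that $\mathbf s\in\Theta_\delta$. Then $D:=\{s_1,\dots,s_n\}\in\mathcal T^\delta$. From the definition of $I$ and the limit in (5.3), we get

$$G(z)\le m,\qquad b_{s_i}-g_{s_i}(z)=m\ \ (i\in I),\qquad b_{s_i}-g_{s_i}(z)<m\ \ (i\notin I).$$

So $f_b^D(z)\le m$, and Theorem 2.1(ii) shows that $D\in\mathcal S(z,b,\delta)$.

We now estimate, in the direction $w$, the terms of $f_b^D$ that attain the maximum at $z$. If $G(z)=m$, then (5.3) and the local Lipschitz continuity of the convex function $G$ give $G'(z;w)\le-\alpha$.

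If $i\in I$, then (5.3) gives $g_{t_i^k}(z^k)-g_{t_i^k}(z)\ge\alpha\tau_k$. By convexity,

$$g_{t_i^k}(z+\tau w^k)-g_{t_i^k}(z)\ge\alpha\tau\qquad\text{for all }\tau\ge\tau_k.$$

Letting $k\to\infty$ and then $\tau\searrow0$, we obtain $-g_{s_i}'(z;w)\le-\alpha$.

Consequently $(f_b^D)'(z;w)\le-\alpha$. Every $v\in\widehat\partial f_b^D(z)$ thus satisfies $\langle v,w\rangle\le-\alpha$. As $\|w\|=1$, it follows that $d_*(0,\widehat\partial f_b^D(z))\ge\alpha$. Letting $\alpha\nearrow|\nabla f_b|(z)$ finishes the proof. □

**Theorem 5.2.** *Assume ENC. For every compact metric index set $T$ and every sufficiently small fixed $\delta>0$,*

$$\operatorname{lip}\mathcal F^*(\bar c,\bar b)=\limsup_{\substack{(z,b)\to(\bar x,\bar b)\\ f_b(z)>0}}\ \inf_{D\in\mathcal S(z,b,\delta)}\Big(d_*\big(0,\widehat\partial f_b^D(z)\big)\Big)^{-1}. \tag{5.4}$$

*Proof.* By Theorem 5.1 the modulus does not depend on $\|\cdot\|_\circ$, so Theorem 2.1 applies. Take reciprocals in Lemma 5.2 and use both equalities of Theorem 2.1(i). □

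**Remark 5.1.** In (1.3) the tolerance $\delta$ tends to $0$ jointly with $(z,b)\to(\bar x,\bar b)$. By a diagonal argument, that upper limit is at least the one in (5.4), so Theorem 5.2 implies (1.3).

The joint limit can be strictly larger, because $\mathcal S(z,b,\delta)$ may be empty. Consider minimizing $x\in\mathbb R$ subject to $-x\le b_t$, $t\in[0,1]$, with $\bar b_t=t$. ENC holds and the modulus is $1$. For $b_t=|t-2\delta|$ and $z=\delta\le1/2$, we have $f_b(z)=\delta$, while $f_b^{\{t\}}(z)\ge2\delta$ for all $t\in T^\delta=[0,\delta]$. Hence $\mathcal S(z,b,\delta)=\emptyset$, and the right-hand side of (1.3), read literally, is $+\infty$. This is why $\delta$ is held fixed in (5.4).

## 6. Final comments and further research

For the model (1.1), the results can be summarized as follows.

- If SCQ fails, the modulus is infinite. If SCQ holds, it is given by (4.2), for arbitrary convex data and finite or infinite $T$.
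- Under ENC, no second-order information is needed. The modulus is given both by the Jacobian formula (5.2) and by the d.c. formula (5.4).
- If, in addition, the active constraints are differentiable at $\bar x$, the modulus is determined by first-order data at that point (Cor. 5.1).

Formulae (4.2) and (5.2) involve limits of derivatives at points near $\bar x$ and at nearly active indices. Example 5.1 shows that, in this generality, neither the subdifferentials at $\bar x$ nor the active constraints alone suffice. It would be of interest to identify classes of nonsmooth data for which the upper limit in (4.2) reduces to a finite computation. Perturbations of the functions $g_t$ other than changes of the right-hand side are not treated here, since the monotonicity inequality (3.5) relies on the canonical form of the perturbations.

## References

[1] M. Benko and R.T. Rockafellar, Variational sufficiency and solution stability in optimization. arXiv:2602.18796 (2026).

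[2] M.J. Cánovas, M. Fukushima and J. Parra, Lipschitz modulus of the argmin mapping in convex quadratic optimization. arXiv:2511.11455 (2025).

[3] M.J. Cánovas, F.J. Gómez-Senent and J. Parra, On the Lipschitz modulus of the argmin mapping in linear semi-infinite optimization. *Set-Valued Anal.* **16** (2008) 511–538.

[4] M.J. Cánovas, A. Hantoute, M.A. López and J. Parra, Stability of indices in the KKT conditions and metric regularity in convex semi-infinite optimization. *J. Optim. Theory Appl.* **139** (2008) 485–500.

[5] M.J. Cánovas, A. Hantoute, M.A. López and J. Parra, Lipschitz modulus of the optimal set mapping in convex optimization via minimal subproblems. *Pacific J. Optim.* **4** (2008) 411–422.

[6] M.J. Cánovas, A. Hantoute, M.A. López and J. Parra, Lipschitz modulus in convex semi-infinite optimization via d.c. functions. *ESAIM: COCV* **15** (2009) 763–781.

[7] M.J. Cánovas, D. Klatte, M.A. López and J. Parra, Metric regularity in convex semi-infinite optimization under canonical perturbations. *SIAM J. Optim.* **18** (2007) 717–732.

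[8] H. Gfrerer and J.V. Outrata, On (local) analysis of multifunctions via subspaces contained in graphs of generalized derivatives. *J. Math. Anal. Appl.* **508** (2022) 125895.

[9] H. Gfrerer and J.V. Outrata, Characterizations of the Aubin property of the KKT-mapping in composite optimization by SC derivatives and quadratic bundles. arXiv:2602.05684 (2026).

[10] P.D. Khanh, B.S. Mordukhovich, V.T. Phat and L.D. Viet, Characterizations of variational convexity and tilt stability via quadratic bundles. arXiv:2501.04629 (2025).

[11] D. Klatte and B. Kummer, *Nonsmooth Equations in Optimization. Regularity, Calculus, Methods and Applications*. Kluwer, Dordrecht (2002).

[12] D. Klatte and B. Kummer, Strong Lipschitz stability of stationary solutions for nonlinear programs and variational inequalities. *SIAM J. Optim.* **16** (2005) 96–119.

[13] A.B. Levy, R.A. Poliquin and R.T. Rockafellar, Stability of locally optimal solutions. *SIAM J. Optim.* **10** (2000) 580–604.

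[14] F. Mignot, Contrôle dans les inéquations variationelles elliptiques. *J. Funct. Anal.* **22** (1976) 130–185.

[15] G.J. Minty, Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **29** (1962) 341–346.

[16] J.-J. Moreau, Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France* **93** (1965) 273–299.

[17] R.T. Rockafellar, *Convex Analysis*. Princeton University Press, Princeton (1970).

[18] R.T. Rockafellar, Maximal monotone relations and the second derivatives of nonsmooth functions. *Ann. Inst. H. Poincaré Anal. Non Linéaire* **2** (1985) 167–184.

[19] R.T. Rockafellar, Generalized second derivatives of convex functions and saddle functions. *Trans. Amer. Math. Soc.* **322** (1990) 51–77.

[20] R.T. Rockafellar and R.J.-B. Wets, *Variational Analysis*. Springer-Verlag, Berlin (1998).
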